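\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ex}{\mathbf{E}}
\DeclareMathOperator{\tr}{\mathbf{tr}}
\DeclareMathOperator{\Prob}{\mathbf{Prob}}
\DeclareMathOperator{\vol}{\mathbf{vol}}

\title{Space Dilation Algorithms for\\ Generalized Linear Optimization in Linear Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized algorithm that minimizes, over the nuclear norm ball, an average of $d$ Lipschitz convex scalar losses, each applied to a linear combination of $l$ measurements of an $m\times n$ matrix. The data are in read-only random access memory and the losses are black boxes. The algorithm returns a rank $r$ approximation of a $2^{-w}$-optimal point using $O(l+r(m+n))$ words of $w\ge\log_2(dlmn)$ bits. It takes $O(l^2w^2)$ passes over the samples and $\mathrm{poly}(l,m,n,w)$ further operations, with no smoothness or conditioning assumption. We also show that the storage is nearly optimal: when $l=n^2$, $m=n$ and $\log^3 l\le w\le l$, every polynomial time algorithm needs $\Omega(l/\log^2 l)$ words, even on instances whose solution is nearly rank one.
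\end{abstract}

\noindent\textbf{AMS subject classifications.} 90C06, 90C25, 90C60.

\section{Introduction}

This paper asks how much memory it takes to solve a convex low rank problem to high accuracy when the number of samples is very large. We consider
\begin{equation}\label{pr}
\begin{array}{ll}
\mbox{minimize} & F(\A X),\qquad F(z):=\frac1d\sum_{i=1}^d f_i(a_i^Tz),\\
\mbox{subject to} & X\in\Omega .
\end{array}
\end{equation}
Here $\A:\R^{m\times n}\to\R^l$ is linear, $a_i\in\R^l$ is the \emph{row} of sample $i$, and $f_i:\R\to\R$ is a convex loss. The set $\Omega$ is either $\{X\mid\|X\|_*\le1\}$ or, when $m=n$, its intersection with the psd cone. We write $F^\star$ for the optimal value.

Yurtsever, Udell, Tropp and Cevher \cite{sketchy} observed that the Frank-Wolfe algorithm can run on the vector $z=\A X$ and a sketch of $X$. This takes $O(l+r(m+n))$ storage for a rank $r$ answer. Ding and Udell \cite{DU} added stochastic gradients and an approximate oracle, and singled out the oversampled regime $d\gg l$ as the place where these tools help each other. Their method needs smooth losses, and its running time is polynomial in $1/\varepsilon$. We show that for objectives of the form \eqref{pr}, the same storage allows nonsmooth losses and a running time that is polynomial in $\log(1/\varepsilon)$ and nearly linear in $d$.

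\paragraph{Matrix Completion.}
Let $\A$ read $l$ entries of $X$. A sample may be one of many noisy ratings of an entry, with a quantile loss. It may also be a comparison of two entries, with $a_i=(e_j-e_k)/2$ and a hinge or logistic loss. In both cases $d$ can be far larger than $l$, and we cannot afford even one writable number per sample.

\paragraph{Model of Computation.}
We scale the problem so that
\[
\|\A X\|\le\|X\|_*,\qquad \|a_i\|\le1,\qquad f_i\mbox{ is $1$-Lipschitz},
\]
and we assume $l\ge2$. A \emph{word} has $w$ bits, where $2^w\ge dlmn$, and the target accuracy is $\varepsilon=2^{-w}$. The radius and the Lipschitz constants of an unscaled problem thus enter only through their logarithms.

The entries of $\A$ and of the $a_i$ are integer multiples of $2^{-w}$, held in read-only random access memory. The losses are black boxes. A \emph{query} consists of an index $i$ and an $O(w)$-bit number $t$. It returns $f_i(t)$ and a subgradient at $t$, rounded to a requested precision of $O(w)$ bits, and the same query always has the same answer. Algorithms may draw uniform random integers. \emph{Storage} means all writable memory, including the workspace of subroutines. A \emph{pass} spends $O(1)$ queries and $O(l)$ operations on $O(w)$-bit numbers per sample, which is the cost of a gradient.

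Given $1\le r\le\min(m,n)$, the task is to output the factors of a matrix $\hat X$ of rank at most $r$ such that
\begin{equation}\label{goal}
F(\A X)\le F^\star+\varepsilon\quad\mbox{and}\quad
\|\hat X-X\|_F\le\|X-[X]_r\|_F+\varepsilon\quad\mbox{for some }X\in\Omega .
\end{equation}

Three difficulties stand between this task and a polynomial time algorithm with small storage.
\begin{enumerate}
\item \emph{Summarizing the losses.} Cutting plane methods \cite{Shor,Vaidya} handle arbitrary convex losses, but they store about $l^2$ numbers. For general convex problems given by an oracle, limiting the memory provably slows the algorithm \cite{WS,MSSV,MNS}, and for high accuracy feasibility problems it does so exponentially \cite{YB}. The sparsifiers of \cite{JLLS} require growth and symmetry conditions that exclude the hinge loss. Is there a summary of size $O(l)$ that works for every loss?
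\item \emph{Enforcing the constraint.} The storage-optimal semidefinite solvers of \cite{CGAL,DYCTU} have running times polynomial in $1/\varepsilon$. The interior point method of \cite{SYZ} uses quadratic space. Liu, Nguyen and Yang \cite{LNY} solve linear systems in linear space, and also well conditioned linear programs in space nearly linear in the \emph{larger} dimension, which here would be $d$. Can the constraint be handled at a cost that does not involve $d$?
\item \emph{Storing the measurements.} When $l\gg r(m+n)$, the vector $z$ is much larger than the answer. The optimality argument in \cite{sketchy} charges for $z$ because it is the output of a primitive. Can an algorithm that rereads the data avoid it?
\end{enumerate}
We give the following answers.
\begin{enumerate}
\item One vector and $O(l)$ scaled pointers to rows can replace the matrix of the ellipsoid method. The rows are found by sampling one term from a difference of two gradients. We call this method sampled space dilation (SSD). It is our main contribution (Theorem~\ref{t:ssd}).
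\item SSD touches the constraint only through least squares subproblems whose size does not depend on $d$, and these can be solved in linear storage. The combined method, matrix SSD (MSSD), achieves \eqref{goal} with probability at least $3/4$. It uses $O(l+r(m+n))$ words, $O(l^2w^2)$ passes and $\mathrm{poly}(l,m,n,w)$ further operations (Theorem~\ref{t:main}).
\item The term $l$ cannot be removed. For $m=n$, $l=n^2$ and $\log^3l\le w\le l$, any algorithm with polynomially many queries needs $\Omega(l/\log^2l)$ words, although the answer has only $O(\sqrt l)$ words (Theorem~\ref{t:lower}).
\end{enumerate}
To our knowledge, no earlier polynomial time method for black-box convex losses uses $o(\min(d,l^2))$ words, even without a matrix constraint. Our results concern complexity: the constants and the degree of the polynomial are large, and we make no claim about practical speed.

\paragraph{Notation.}
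The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, while $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. We write $\|\cdot\|_1$ for the sum of the absolute entries, and $\|x\|_H=(x^THx)^{1/2}$ for $H\succ0$. The matrix $[X]_r$ is a best rank $r$ approximation of $X$, the $e_j$ are the standard basis vectors, and a star on a linear map denotes its adjoint.

\section{Sampled Space Dilation (SSD) with Approximate Oracle}\label{s:ssd}

We start with the first difficulty, which does not involve matrices. Fix $0<\eta<1$. We minimize $F$ over a compact convex set $K\subset\R^l$ with
\begin{equation}\label{K}
\{\pm\eta e_1,\dots,\pm\eta e_l\}\subset K\subset\{z\mid\|z\|\le1\}.
\end{equation}
The method has one free parameter, an integer $1\le L\le l$. The other parameters are
\[
\rho=\frac\eta4,\qquad \tau=\frac{\eta^2}{l},\qquad
D=\Big\lceil\log\frac{48}{\tau^2}\Big\rceil,\qquad
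\Gamma=\big\lceil(16D)^{1/L}\big\rceil,\qquad
\theta=\frac{1}{2^{14}\Gamma l}.
\]

\paragraph{Oracles.}
SSD uses two deterministic oracles, both with the constant tolerance $\rho$. The first returns $f_i(t)$ to within $\rho$, together with a \emph{slope} $y\in[-1,1]$ such that
\begin{equation}\label{slope}
f_i(t')\ge f_i(t)+y(t'-t)-\rho\qquad\mbox{whenever }|t|,|t'|\le e^{9D}.
\end{equation}
A subgradient rounded to $O(D)$ bits has this property. The second oracle approximately minimizes $g^Tv+\frac1{2\gamma}\|v-z\|_H^2$ over $K$. It returns a point $v\in K$ whose Frank-Wolfe gap for this subproblem is at most $\rho$:
\begin{equation}\label{oracle}
\big(g+H(v-z)/\gamma\big)^T(v-x)\le\rho\qquad\mbox{for all }x\in K .
\end{equation}

\paragraph{The Metric.}
SSD keeps a center $z$, a radius $R$ and a list $\mathcal L$ of vectors, which defines
\[
H=I+\frac1L\sum_{b\in\mathcal L}bb^T .
\]
For a nonzero row $a_i$, let $b_i$ be its multiple by the power of two that gives $\frac12<\|b_i\|_{H^{-1}}\le1$ in the current metric. Only such vectors enter the list. Each one is therefore stored as an index and an exponent.

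Each iteration compares the gradient $g$ at $z$ with the gradient $g'$ at a trial point $v$. If they are close, we take Tseng's forward-backward-forward step \cite{Tseng} and shrink the radius. If they are far apart, Shor's $r$-algorithm \cite{Shor} would dilate space along $g'-g$, a vector that costs $l$ words. We instead dilate along a \emph{single term} of
\[
g'-g=\frac1d\sum_{i=1}^d(y_i'-y_i)a_i .
\]
Such a term is the correction in a variance reduced gradient \cite{JZ}. Here we use it to save storage. As in online row sampling \cite{CMP}, we make a few large random updates in place of many small ones. We discard rows of low leverage, following Vaidya \cite{Vaidya}.

\begin{algorithm}[ht]
\caption{SSD with approximate oracle}\label{a:ssd}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Objective $F$, set $K$, accuracy $\eta$ and integer $L$
\STATE \textbf{Initialize:} $z=0$, $R=4$, $\mathcal L$ empty, and counter $B=0$
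\WHILE{$B<8lD$ and $\tau^2\tr H\le R^2$}
\STATE Set $\delta=\theta R$. Compute $g=\frac1d\sum_iy_ia_i$, where $y_i$ is the slope at $a_i^Tz$.
\STATE For $\gamma=\delta/8,\delta/4,\delta/2,\dots$, obtain $v$ from \eqref{oracle}, until $\|v-z\|_H^2+\gamma\eta\ge\delta^2$.\label{search}
\STATE Estimate $F(v)$. Compute $g'=\frac1d\sum_iy_i'a_i$, where $y_i'$ is the slope at $a_i^Tv$. Set $\Delta=g'-g$.
\STATE Find $\xi$ with $\|\xi\|_H\le2$ and $\Lambda:=\Delta^T\xi\ge\|\Delta\|_{H^{-1}}$.\label{xi}
\IF{$\gamma\Lambda\le\delta/2$}
\STATE (Contraction.) Set $z'=v-\gamma H^{-1}\Delta$, $\ R\leftarrow(1-\theta^2/4)R$, $\ \beta=l\theta^2/2$.
\ELSE
\STATE (Dilation.) Set $u=\big(2H(z-v)/\gamma+\Delta\big)/\Lambda$ and $z'=z-\delta H^{-1}u$.
\STATE Set $R\leftarrow(1+150\Gamma\theta^2)R$ and $\beta=\theta/48$.
\STATE Draw an index $i$ with probability proportional to $|y_i'-y_i|\,|a_i^T\xi|$.\label{draw}
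\ENDIF
\STATE Round $z'$ to any $z^+$ with $\|z^+-z'\|_H\le\theta\delta/20$. Set $z\leftarrow z^+$ and $B\leftarrow B+\beta$.
\STATE In a dilation step, append $b_i$ to $\mathcal L$ with probability $\theta L/4$.\label{append}
\STATE If $|\mathcal L|>32Ll$, delete the $b\in\mathcal L$ with the smallest $\|b\|_{H^{-1}}$ in the updated metric.
\ENDWHILE
\STATE \textbf{Output:} The point $v$ with the smallest estimate of $F(v)$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees for SSD}

The number of iterations and the length of the list are both independent of $d$.

\begin{theorem}\label{t:ssd}
Suppose each $f_i$ is convex and $1$-Lipschitz, $\|a_i\|\le1$, and \eqref{K}--\eqref{oracle} hold. Then Algorithm~\ref{a:ssd} stops after $O(l^2D^{1+2/L})$ iterations and never lists more than $32Ll+1$ vectors. With probability at least $3/4$, its output satisfies
\[
F(v)\le\min_KF+4\eta .
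\]
In every run, $R^{\pm1}$, $\gamma^{\pm1}$, $\|z\|$ and $\|H\|$ are at most $e^{O(D)}$.
\end{theorem}

With $L=2$ the list has length $O(l)$. With $L=\lceil\log D\rceil$, provided this is at most $l$, we obtain the $O(l^2\log(l/\eta))$ iterations of the ellipsoid method.

\subsection{Convergence}

Within one iteration we write
\[
s=\|z-v\|_H,\qquad q=H(z-v)/\gamma ,
\]
and $\Ex_i$ denotes expectation over the index drawn in Line~\ref{draw}. We first bound the size of a step.

\begin{lemma}\label{l:size}
In a dilation step, $s\le3\delta$, $\|u\|_{H^{-1}}\le13$ and $\|z'-v\|_H\le16\delta$. Moreover, the last assertion of Theorem~\ref{t:ssd} holds, with $\|z\|\le e^{9D}$.
\end{lemma}

\begin{proof}
Since $H\succeq I$, we have $\Lambda\le2\|\Delta\|\le4$. So $\gamma=\delta/8$ always leads to a contraction, and in a dilation step the value $\gamma/2$ was tried and rejected. Let $z+p$ be the point obtained for $\gamma/2$, and let $p'=v-z$. Then $\|p\|_H<\delta$ and $\gamma\eta/2<\delta^2$. Test \eqref{oracle} for each of the two points against the other, and add. This gives
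\[
\|p'-\tfrac32p\|_H^2-\tfrac14\|p\|_H^2=(2p-p')^TH(p-p')\le2\gamma\rho<\delta^2 .
\]
Hence $s\le2\|p\|_H+\delta\le3\delta$. It follows that $\|u\|_{H^{-1}}\le2s/(\gamma\Lambda)+1\le13$ and $\|z'-v\|_H\le16\delta$.

The choice of $\theta$ gives
\begin{equation}\label{kappa}
\kappa:=300\Gamma\theta^2\le\frac{\theta}{48l}.
\end{equation}
So each step changes $\log R$ by at most $\beta/l$, and $|\log(R/4)|\le8D$ at the start of every executed iteration. The loop condition gives $\|H\|\le R^2/\tau^2$, and an iteration at most doubles $\|H\|$. In both kinds of step, $\|z^+\|\le1+17\delta\le e^{9D}$. Finally, $\delta/8\le\gamma\le\max(\delta/8,2\delta^2/\eta)$.
\end{proof}

The next lemma is the heart of the method. Consider a point $x$ that is better than $v$. If $x$ is far from $v$ along a typical sampled row, in either direction, then the step along $-H^{-1}u$ moves substantially toward $x$.

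\begin{lemma}\label{l:key}
Let $x\in K$ satisfy $F(x)\le F(v)-\eta$. Then
\begin{equation}\label{cut}
(q+\Delta)^T(v-x)\ge\eta/2 .
\end{equation}
In a dilation step, we also have
\begin{equation}\label{slab}
\tfrac12\,\Ex_i|b_i^T(x-v)|\le u^T(v-x)+2s .
\end{equation}
\end{lemma}

\begin{proof}
Condition \eqref{oracle} reads $g^T(v-x)\le q^T(v-x)+\rho$, and \eqref{slope} gives $g'^T(v-x)\ge\eta-\rho$. Together they prove \eqref{cut}.

Fix a sample and drop its index. Put $t=a^Tz$, $t'=a^Tv$, $h=a^T(x-v)$ and $\varphi=f(t'+h)-f(t')$. Adding \eqref{slope} at $t$ and at $t'$ shows that $c:=(y'-y)(t'-t)+2\rho\ge0$. Inequality \eqref{slope} also gives $\varphi\ge y'h-\rho$ and
\[
\varphi\ge f(t)+y(t'+h-t)-\rho-f(t')\ge yh-c .
\]
Thus $\varphi\ge\max(yh,y'h)-c-\rho$. Since $2\max(yh,y'h)=(y+y')h+|y'-y||h|$, we get
\[
|y'-y||h|\le2\varphi-(y+y')h+2(y'-y)(t'-t)+6\rho .
\]
Average over the samples and use $8\rho=2\eta$:
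\begin{align*}
\frac1d\sum_i|y_i'-y_i||a_i^T(x-v)|
&\le-2\eta+(2g+\Delta)^T(v-x)+2\Delta^T(v-z)+6\rho\\
&\le\Lambda\big(u^T(v-x)+2s\big).
\end{align*}
The weights in Line~\ref{draw} sum to at least $d\,\Delta^T\xi=d\Lambda$. Because $b_i$ is parallel to $a_i$,
\[
|a_i^T\xi||b_i^T(x-v)|=|b_i^T\xi||a_i^T(x-v)|\le2|a_i^T(x-v)| .
\]
These three bounds give \eqref{slab}.
\end{proof}

We now turn these inequalities into bounds on distances.

\begin{lemma}\label{l:dist}
Let $x$ be as in Lemma~\ref{l:key}. A contraction step satisfies
\[
\|z'-x\|_H^2\le\|z-x\|_H^2-\tfrac34\delta^2 ,
\]
and a dilation step satisfies
\[
\|z'-x\|_H^2+\delta\,\Ex_i|b_i^T(z'-x)|\le\|z-x\|_H^2+275\delta^2 .
\]
\end{lemma}

\begin{proof}
For a contraction, expand the square and use \eqref{cut}:
\begin{align*}
\|z'-x\|_H^2&=\|z-x\|_H^2-s^2-2\gamma(q+\Delta)^T(v-x)+\gamma^2\|\Delta\|_{H^{-1}}^2\\
&\le\|z-x\|_H^2-(s^2+\gamma\eta)+\delta^2/4 .
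\end{align*}
Line~\ref{search} ensures $s^2+\gamma\eta\ge\delta^2$. For a dilation, Lemma~\ref{l:size} and \eqref{slab} give
\begin{align*}
\|z'-x\|_H^2-\|z-x\|_H^2&=-2\delta u^T(v-x)-2\delta u^T(z-v)+\delta^2\|u\|_{H^{-1}}^2\\
&\le-\delta\,\Ex_i|b_i^T(v-x)|+(12+78+169)\delta^2 .
\end{align*}
Replacing $v$ by $z'$ inside the expectation costs at most $16\delta^2$.
\end{proof}

Let $z^\star$ minimize $F$ over $K$, and call $v$ \emph{good} if $F(v)\le F(z^\star)+3\eta$. For the analysis only, introduce the random point
\[
x=(1-\eta)z^\star+\tau\sigma,\qquad\sigma\mbox{ uniform in }\{\pm1\}^l .
\]
By \eqref{K}, $x\in K$ and $F(x)\le F(z^\star)+2\eta$. So Lemma~\ref{l:dist} applies to every value of $x$ unless $v$ is good. We track two potentials:
\[
Y=\frac{\Ex_x\|z-x\|_H^2}{R^2},\qquad\Psi=\log\det(H/R^2).
\]
The covariance of $x$ is $\tau^2I$, and therefore
\begin{equation}\label{link}
\tau^2\tr H\le YR^2,\qquad\Psi\le l\log(Y/\tau^2).
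\end{equation}
Until a good point appears, $\Psi$ grows on average while $Y$ tends to stay small.

\begin{lemma}\label{l:pot}
Suppose an iteration starts with $Y\le1$ and its point $v$ is not good. Then the new potentials satisfy $Y^+\le3$ and, conditionally on the past,
\[
\Ex(Y^+)^L\le Y^L+\Gamma^{-L}\beta/l,\qquad\Ex\Psi^+\ge\Psi+\beta .
\]
\end{lemma}

\begin{proof}
Let $H$ and $R$ be the values at the start of the iteration. By Lemma~\ref{l:dist}, $\Ex_x\|z'-x\|_H^2\le\frac43R^2$. Rounding $z'$ therefore increases this quantity by at most $\delta^2/4$. It increases each $\delta|b_i^T(z'-x)|$ by at most $\delta^2$.

In a contraction, $Y^+\le(Y-\theta^2/2)/(1-\theta^2/2)\le Y$ and $\Psi^+-\Psi=-2l\log(1-\theta^2/4)\ge\beta$.

In a dilation, define
\[
Y'=\frac{\Ex_x\|z^+-x\|_H^2}{R^2},\qquad J_i=\frac{\Ex_x\big(b_i^T(z^+-x)\big)^2}{R^2}.
\]
Then $J_i\le Y'\le\frac43$. An affine function $Z$ of independent signs has $\Ex Z^4\le3(\Ex Z^2)^2$, so H\"older's inequality gives $\Ex|Z|\ge(\Ex Z^2/3)^{1/2}$. Hence $\Ex_x|b_i^T(z^+-x)|\ge R\sqrt{J_i/3}\ge RJ_i/2$. Averaging Lemma~\ref{l:dist} over $x$ yields
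\[
Y'+\tfrac\theta2\,\Ex_iJ_i\le Y+300\theta^2 .
\]
Let $Y''$ be defined like $Y'$ but with the new metric. Appending $b_i$ adds $J_i/L$, and a deletion can only subtract. Thus $Y^+\le Y''\le3$. Since $(1+t/L)^L\le1+2t$ on $[0,1]$,
\[
\Ex(Y'')^L\le(Y')^L+\frac{\theta L}{4}\cdot2(Y')^{L-1}\Ex_iJ_i
\le\big(Y'+\tfrac\theta2\Ex_iJ_i\big)^L\le(Y+\kappa/\Gamma)^L .
\]
The squared radius grows by a factor of at least $1+\kappa$. By convexity of $t\mapsto t^L$,
\[
\Ex(Y^+)^L\le\Big(\frac{Y+\kappa\Gamma^{-1}}{1+\kappa}\Big)^L\le Y^L+\kappa\Gamma^{-L},
\]
and $\kappa\le\beta/l$ by \eqref{kappa}.

Appending $b_i$ increases $\log\det H$ by at least $\log(1+\frac1{4L})\ge\frac1{5L}$. In the updated metric, the numbers $\|b\|_{H^{-1}}^2/L$ for $b\in\mathcal L$ sum to at most $l$. So a deletion loses at most $-\log(1-\frac1{32L})\le\frac1{31L}$, and the net gain is at least $\frac1{6L}$. The change of radius lowers $\Psi$ by at most $l\kappa$. Therefore $\Ex\Psi^+-\Psi\ge\theta/24-l\kappa\ge\beta$.
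\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ssd}]
Every iteration adds at least $l\theta^2/2$ to $B$. So there are at most $16D/\theta^2+1=O(l^2D^{1+2/L})$ iterations. The bound on the list holds by construction.

Let $T$ be the first iteration at whose start $Y>1$ or $B\ge8lD$, or whose point $v$ is good. The point $v$ is determined by the state at the start of the iteration, so $T$ is a bounded stopping time. By \eqref{link}, the loop does not end before $T$.

Initially $Y\le1/16$ and $\Psi=-l\log16$. At time $T$ we have $Y_T\le3$, so $\Psi_T-\Psi_0\le lD$ by \eqref{link}. Lemma~\ref{l:pot} and optional stopping give
\[
\Ex B_T\le lD,\qquad\Ex Y_T^L\le\frac1{16}+\Gamma^{-L}D\le\frac18 .
\]
By Markov's inequality, each of the events $B_T\ge8lD$ and $Y_T>1$ has probability at most $1/8$. Outside them, iteration $T$ is executed and finds a good point. Selecting the output by estimated values loses at most $2\rho\le\eta$.
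\end{proof}

\subsection{Fewer passes}

The factor $l^2$ comes from the use of ellipsoids. Lemma~\ref{l:key} also gives the $O(l\log(1/\eta))$ iteration count of the center of gravity method, with one sampled row per iteration. The variant below uses exact moments and exact real arithmetic. We do not bound its running time or workspace, and later sections do not use it.

Keep a convex function $U$, initially zero. Let $z$ and $H^{-1}$ be the mean and covariance of the density proportional to $e^{-U}$ on $K$. Compute $g$, and stop with $v=z$ if $g=0$. Otherwise put $\delta=1/128$, $\gamma=\delta/\|g\|_{H^{-1}}$ and $v=z-\gamma H^{-1}g$. Define $g'$, $\Lambda$, $u$ and $b_i$ as in Algorithm~\ref{a:ssd}. Then add $\lambda M$ to $U$, where
\[
M(x)=\begin{cases}
g'^T(x-v)/\|g\|_{H^{-1}}, & \gamma\Lambda\le\delta/2,\\
\frac12|b_i^T(x-v)|+u^T(x-v)-2\delta, & \mbox{otherwise.}
\end{cases}
\]
The function $U$ is described by one affine function, plus one index and two scalars per iteration.

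\begin{proposition}
Make the assumptions of Theorem~\ref{t:ssd}, and let $\lambda>0$ be a small absolute constant. Then every $v$ lies in $K$, and the expected number of iterations before the first good $v$ is $O(l\log(1/\eta))$.
\end{proposition}

\begin{proof}
A real log-concave variable $Z$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\Prob(Z\ge0)\ge1/e$ and $\Prob(|Z|>t)\le e^{1-t}$ \cite[Section 5]{LV}. Applied to all marginals, the first two facts show that $K$ contains the $H$-ball of radius $1/e$ around $z$. So $v\in K$, and \eqref{oracle} holds with $q=g$. The density bound also gives $\Ex|Z-t|\ge1/4$ for every $t$.

Under the current density, $M$ has mean at least $\delta/2$ in the first case. In the second case $\|u\|_{H^{-1}}\le5$, so its mean is at least $\frac1{16}-7\delta=\delta$. In both cases $M$ has exponential tails with absolute constants. The mean of $e^{-\lambda M}$ is thus at most $1-\lambda\delta/2+O(\lambda^2)\le e^{-c}$ for an absolute $c>0$.

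Let $K'=(1-\eta)z^\star+\eta K$, and let $\bar U_k$ be the average of $U$ over $K'$ after $k$ updates. By Jensen's inequality,
\[
\eta^l\vol(K)\,e^{-\bar U_k}\le\int_Ke^{-U}\le e^{-ck}\vol(K).
\]
Hence $ck\le l\log(1/\eta)+\bar U_k$. By Lemma~\ref{l:key}, $\bar U_k$ is a supermartingale until a good point appears. Optional stopping at bounded times and monotone convergence finish the proof.
\end{proof}

\section{Matrix SSD (MSSD)}

We now return to Problem \eqref{pr} and the second difficulty. The set $\A\Omega$ need not satisfy \eqref{K}, so we enlarge it slightly. Put $\eta=\varepsilon/8$.

For the nuclear norm ball, let $N=m+n+2l$. Partition a symmetric matrix $W$ of order $N$ into blocks of sizes $m$, $n$ and $2l$, and put $X(W)=2W_{12}$. In the psd case, let $N=n+2l$ and let $X(W)$ be the leading block of order $n$. In both cases, call the last $2l$ diagonal entries $W_1^\pm,\dots,W_l^\pm$, and define
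\[
\C W=\A X(W)+\eta\sum_{j=1}^l(W_j^+-W_j^-)e_j,\qquad
K=\{\C W\mid W\succeq0,\ \tr W=1\}.
\]
For these $W$, the norm $\|X(W)\|_*$ is at most the sum of the first $N-2l$ diagonal entries. Hence $X(W)\in\Omega$, $\|\C W-\A X(W)\|\le\eta$, and \eqref{K} holds.

Conversely, $K\supset\A\Omega$. Given $X=U\Sigma V^T$ in the nuclear norm ball, take $W_{11}=\frac12U\Sigma U^T$, $W_{12}=\frac12X$ and $W_{22}=\frac12V\Sigma V^T$, and split the remaining trace equally between $W_1^+$ and $W_1^-$. In the psd case, take $X$ as the leading block and split the remaining trace in the same way.

We implement the oracle \eqref{oracle} with a dual barrier method that has only $l+1$ variables. It describes $W$ implicitly, and an entry of $W$ is recomputed whenever it is needed. This part combines standard tools: short step path following \cite{NN}, and linear algebra modulo small primes as in \cite{LNY}.

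\begin{algorithm}[ht]
\caption{MSSD}\label{a:mssd}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Problem \eqref{pr} and target rank $r$
\STATE Run SSD on $K$ with $L=2$, using Proposition~\ref{p:oracle} as the oracle. Call the output $\bar v$.
\STATE Call the oracle with $g=0$, $z=\bar v$, $H=I$, $\gamma=1$ and tolerance $\eta^2$, to describe a matrix $W$.\label{final}
\STATE \textbf{Output:} The rank $r$ approximation of $X(W)$ given by Lemma~\ref{l:rank}
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees for MSSD}

\begin{theorem}\label{t:main}
In the model of Section 1, Algorithm~\ref{a:mssd} achieves \eqref{goal} with probability at least $3/4$. It uses $O(l+r(m+n))$ words of storage, $O(l^2w^2)$ passes, and $\mathrm{poly}(l,m,n,w)$ further bit operations. With $O(l+m+n)$ words, it can instead print the matrix $X$ in \eqref{goal} entry by entry.
\end{theorem}

For example, suppose as in \cite{DU} that the solution $X^\star$ has rank at most $r$ and that $F(\A X)-F^\star\ge c\|X-X^\star\|_F^\nu$ on $\Omega$. Then \eqref{goal} gives $\|\hat X-X^\star\|_F\le2(\varepsilon/c)^{1/\nu}+\varepsilon$. The cost of reaching a given distance from $X^\star$ is therefore polylogarithmic in $1/c$.

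We need two facts about computation in small space, both proved in the appendix. Call a computation on rational numbers \emph{shallow} if it has a bounded number of stages, and each stage performs in parallel polynomially many of these exact operations: the sum or product of a list, a quotient, a comparison with selection, a rounding, or a determinant of order at most $N$. By Cramer's rule, inverting a matrix of order at most $N$ is shallow.

\begin{lemma}\label{l:shallow}
A shallow computation on a read-only input of length $\mathrm{poly}(N,w)$ can print its output in time $\mathrm{poly}(N,w)$ using $O(N\log(Nw))$ bits of storage.
\end{lemma}

\begin{lemma}\label{l:rank}
Let $X\in\R^{m\times n}$ be the output of a shallow computation, with $\|X\|_F\le1$. In time $\mathrm{poly}(N,w)$ and with $O(N+r(m+n))$ words, one can find the factors of a matrix $\hat X$ of rank at most $r$ with $\|\hat X-X\|_F\le\|X-[X]_r\|_F+\varepsilon$.
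\end{lemma}

Lemma~\ref{l:shallow} lets us perform a whole Newton step exactly, and round only its result.

\begin{proposition}\label{p:oracle}
Let $g$, $z$, $H\succeq I$, $\gamma>0$ and $0<\rho\le1$ be rational, of total length $\mathrm{poly}(N,w)$. Suppose $\|g\|$, $\|z\|$, $\|H\|$, $\gamma^{\pm1}$ and $\rho^{-1}$ are at most $2^{O(w)}$. In time $\mathrm{poly}(N,w)$ and with $O(N)$ words, one can compute a description of a matrix $W\succeq0$ with $\tr W=1$ such that $v=\C W$ satisfies \eqref{oracle}. The description has $O(l)$ words, and a shallow computation recovers $W$ from it and the input.
\end{proposition}

\begin{proof}
Put $P=\gamma H^{-1}$ and $c=z-Pg$. For $\omega=(p,\lambda)\in\R^{l+1}$, define
\[
\psi(\omega)=\lambda+c^Tp+\tfrac12p^TPp,\qquad\mathcal S\omega=\lambda I+\C^*p .
\]
Then $\mathcal S^*W=(\C W,\tr W)$. At a point with $S=\mathcal S\omega\succ0$, define the barrier Hessian $G$, the residual $h_\mu$ and its size $\nu_\mu$ by
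\[
G\zeta=\mathcal S^*\big(S^{-1}(\mathcal S\zeta)S^{-1}\big),\qquad
h_\mu=\nabla\psi/\mu-\mathcal S^*(S^{-1}),\qquad\nu_\mu=\|h_\mu\|_{G^{-1}} .
\]
The last $2l$ diagonal entries give $\|\mathcal S\zeta\|_F\ge\eta\|\zeta\|$, so $G\succeq\eta^2\|S\|^{-2}I$. By Cauchy-Schwarz, every symmetric $Z$ satisfies
\begin{equation}\label{cs}
\|\mathcal S^*Z\|_{G^{-1}}\le\|S^{1/2}ZS^{1/2}\|_F .
\end{equation}

\emph{Recovery.} Suppose $\nu_\mu\le1/2$, and set
\[
W=\mu\big(S^{-1}+S^{-1}(\mathcal SG^{-1}h_\mu)S^{-1}\big).
\]
Then $\frac\mu2S^{-1}\preceq W\preceq2\mu S^{-1}$ and $\mathcal S^*W=\nabla\psi$. The equation says that $\tr W=1$ and that $v=\C W$ satisfies $p=g+H(v-z)/\gamma$. For any $x=\C W'$ with $W'\succeq0$ and $\tr W'=1$,
\[
p^T(v-x)=\tr(SW)-\tr(SW')\le2\mu N .
\]
So it suffices to reach $\mu\le\rho/(2N)$ with $\nu_\mu\le1/2$.

\emph{Newton step.} Let $\tilde G=G+\nabla^2\psi/\mu$, and suppose $\|h_\mu\|_{\tilde G^{-1}}\le1/3$. Put $\zeta=-\tilde G^{-1}h_\mu$ and $E=S^{-1/2}(\mathcal S\zeta)S^{-1/2}$. Then $\|E\|_F\le1/3$, so $\mathcal S(\omega+\zeta)\succ0$. As $\psi$ is quadratic, the new residual is $\mathcal S^*Z$ with
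\[
Z=S^{-1/2}\big(I-E-(I+E)^{-1}\big)S^{-1/2}.
\]
Applying \eqref{cs} at the new point gives $\nu_\mu(\omega+\zeta)\le\|E^2\|_F\le1/9$.

\emph{Rounding.} Apply the recovery formula at $\omega+\zeta$. From $\tr W=1$ we get $S\succeq\mu I/2$. From $p=P^{-1}(v-c)$ and $\lambda=\tr(SW)-p^Tv$, the point has norm at most $2^{O(w)}$, provided $\mu^{\pm1}\le2^{O(w)}$. So all eigenvalues of $S$ and $G$ lie between $2^{-O(w)}$ and $2^{O(w)}$, and $\nu_\mu$ is $2^{O(w)}$-Lipschitz on a ball of radius $2^{-O(w)}$. Rounding each coordinate to $O(w)$ bits therefore keeps $\nu_\mu\le1/8$.

\emph{Following the path.} Now divide $\mu$ by $1+\frac1{8N}$. The residual becomes $(1+\frac1{8N})h_\mu+\frac1{8N}\mathcal S^*(S^{-1})$. By \eqref{cs}, its size is at most $\frac9{64}+\frac18<\frac13$. Since $\tilde G\succeq G$, we may take another Newton step.

We start at $\omega=(0,\mu N)$. There $h_\mu=(c-\C I/N,\,0)/\mu$, and so
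\[
\|h_\mu\|_{\tilde G^{-1}}^2\le\|c-\C I/N\|_{P^{-1}}^2/\mu\le1/9
\]
for a suitable $1\le\mu\le2^{O(w)}$. After $O(Nw)$ steps, $\mu\le\rho/(2N)$. Between steps we store only the rounded $\omega$ and a counter that determines $\mu$. Each step is shallow, so Lemma~\ref{l:shallow} gives the time and storage bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We have $D=O(w)$, so SSD makes $O(l^2w^2)$ iterations, each with $O(w)$ oracle calls. By Theorem~\ref{t:ssd}, Proposition~\ref{p:oracle} applies to all of them.

We call the proposition with tolerance $\rho/2$, and then round $(1-\vartheta)\C W$ with error at most $\vartheta\eta$ in $\|\cdot\|_1$. By \eqref{K}, the result $v$ lies in $K$. For a small enough $\vartheta=2^{-O(w)}$, it satisfies \eqref{oracle} with tolerance $\rho$. In Line~\ref{xi} of SSD, take $\xi=0$ if $\Delta=0$. Otherwise scale $H^{-1}\Delta$ by a power of $5/4$ so that its $H$-norm lies in $[5/4,7/4]$, and round it with error at most $1/4$ in that norm.

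Thus $z$, $v$, $\xi$, $dg$ and $dg'$ have $O(w)$-bit entries. The list takes $O(l)$ words. The numbers $R$, $B$ and $\gamma$ are determined by three counters. One pass computes $g$, a second computes $g'$ and estimates $F(v)$, and a third performs Line~\ref{draw} by reservoir sampling. All other work consists of polynomially many shallow computations on the stored words, on $\A$, and on the $O(l)$ listed or drawn rows. With Lemmas~\ref{l:shallow} and \ref{l:rank}, this proves the resource bounds.

With probability at least $3/4$, we have $F(\bar v)\le F^\star+4\eta$, because $K\supset\A\Omega$. Taking $x=\bar v$ in \eqref{oracle} shows that Line~\ref{final} of MSSD yields $\|\C W-\bar v\|\le\eta$. Hence $X=X(W)\in\Omega$ satisfies $F(\A X)\le F^\star+6\eta\le F^\star+\varepsilon$. Lemma~\ref{l:shallow} prints $X$, and Lemma~\ref{l:rank} gives the second half of \eqref{goal}.
\end{proof}

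\section{A Lower Bound on Storage}

We turn to the third difficulty. In this section an algorithm has unlimited computing power, and free access to $\A$, the rows, a clock and a random string. A query may be made at any real $t$, and returns the exact value and subdifferential. We count only the queries and the bits kept from one query to the next.

\begin{theorem}\label{t:lower}
Let $m=n$ and $l=n^2$, and let $h\ge2$ be an integer with $l\ge16h$ and $w\ge100h(h+\log_2l)$. There is a family of instances of \eqref{pr} over the nuclear norm ball, with $d\le2l$ and with common $\A$ and $a_i$, that has the following properties.
\begin{enumerate}
\item Each instance has a unique solution, within $2^{-w/36}$ in Frobenius norm of a rank one matrix of norm at least $1/4$.
\item Suppose an algorithm achieves \eqref{goal} for $r=1$ with probability at least $2/3$ on each instance. Then it keeps more than $lw/(6000h^2)$ bits, or it makes more than $2^h$ queries in some run.
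\end{enumerate}
\end{theorem}

Suppose $\log^3l\le w\le l$ and an algorithm makes at most $(lw)^c$ queries, for a constant $c$. For large $l$ we may take $h=O(\log l)$ with $2^h\ge(lw)^c$. The algorithm then needs $\Omega(l/\log^2l)$ words, while Theorem~\ref{t:main} uses $O(l)$. In the hard instances the losses are nonsmooth and the norm constraint is inactive. The theorem does not cover solutions that are exactly of rank one.

The proof hides a layered table lookup inside the losses. Layered graphs and random tables are classical sources of time-space tradeoffs \cite{LT,DNW}, and we cut the run into intervals as in \cite{BC,Abr}.

Put $b=\lfloor w/(18h)\rfloor$, $Q=2^b$, $q=\lfloor(l-1)/(8h)\rfloor$ and $k=8q$. The assumptions give
\begin{equation}\label{par}
b\ge5(h+\log_2l)\ge5(h+5),\qquad b\ge\frac{w}{36h},\qquad q\ge\frac{l}{32h}.
\end{equation}
Choose a prime $p\in(Q/2,Q]$. Let $C\in\{0,\dots,p-1\}^{k\times k}$ be the Cauchy matrix $C_{ii'}=(i+i')^{-1}\bmod p$. All of its square submatrices are invertible modulo $p$.

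There are $h$ layers of $k$ nodes $(j,i)$, and one output node $(h+1,1)$. Each node has a table $T_{j,i}$ with independent uniform entries at the addresses $0,\dots,Q^3$, and zeros at all other integers. The random entries lie in $\{0,\dots,p-1\}$, except that those of the output node lie in $\{1,2\}$. Define the \emph{true addresses} $t_{j,i}$ and the \emph{labels} $y_{j,i}$ by
\[
t_1=0,\qquad y_{j,i}=T_{j,i}(t_{j,i}),\qquad t_{j+1}=Cy_j ,
\]
where the product is taken over the integers. Note that $0\le t_{j,i}\le Q^3$. A \emph{probe} reads three consecutive entries of one table.

\begin{lemma}\label{l:embed}
The tables define an instance of \eqref{pr} as in Theorem~\ref{t:lower} that has property 1. One probe suffices to answer a query, and any $\hat X$ satisfying \eqref{goal} with $r=1$ determines the output label.
\end{lemma}

\begin{proof}
Let $\chi(s)=s^2/2$. Let $\phi_{j,i}$ be its piecewise linear interpolant at the knots $s_t=t+T_{j,i}(t)/(8Q)$, for integer $t$. Outside $[-4Q^3,4Q^3]$, continue both functions linearly with slopes $\pm4Q^3$. They are convex. Near any point $s$, the function $\phi_{j,i}$ depends only on the table entries at $\lfloor s\rfloor-1$, $\lfloor s\rfloor$ and $\lfloor s\rfloor+1$.

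Introduce a real variable $x_{j,i}$ for each node, put $x_0=y_0=0$, and define
\[
E_j(x)=\sum_i\Big[\phi_{j,i}\Big(\frac{x_{j,i}}{8Q}+(Cx_{j-1})_i\Big)
+\chi\Big(\frac{x_{j,i}}{8Q}-(Cx_{j-1})_i\Big)\Big],
\]
where the sum runs over the nodes of layer $j$. At $x=y$, the argument of $\phi_{j,i}$ is the knot $s_t$ with $t=t_{j,i}$. The subdifferential there is $[\frac{s_{t-1}+s_t}2,\frac{s_t+s_{t+1}}2]$, which contains $t\pm\frac38$. The derivative of $\chi$ at its argument lies in $[-t,-t+\frac18]$. Use the subgradient $t\pm\frac38$ with the sign of $x_{j,i}-y_{j,i}$. Then the $i$th term exceeds its value at $y$ by at least
\[
\frac{|x_{j,i}-y_{j,i}|}{32Q}-3Q^3\big|\big(C(x_{j-1}-y_{j-1})\big)_i\big| .
\]
Since $k\le Q$, summing gives
\[
E_j(x)-E_j(y)\ge\frac{\|x_j-y_j\|_1}{32Q}-3Q^5\|x_{j-1}-y_{j-1}\|_1 .
\]
Let $E=\sum_{j=1}^{h+1}Q^{-7j}E_j$. As $Q\ge192$, each negative term cancels at most half of the positive term of the previous layer. Hence
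\[
E(x)-E(y)\ge Q^{-7h-9}\|x-y\|_1 .
\]

Let $\A$ list the entries of $X$. Put $X_{11}=x_{h+1,1}/4$, and let $kh$ other entries hold the numbers $Q^{-h-2}x_{j,i}$. Every argument in $E$ has the form $Q^{h+4}a^T\A X$, where $\|a\|\le1$ and the entries of $a$ are multiples of $Q^{-h-6}$, hence of $2^{-w}$. As losses, take the terms of $Q^{-h-8}E$ and the absolute value of each unused entry. These $d\le2l\le Q$ losses are $1$-Lipschitz, and the rows do not depend on the tables.

Let $X^\star$ correspond to $x=y$, with unused entries zero. Then $X_{11}^\star\in\{\frac14,\frac12\}$, and the other entries have absolute sum at most $Q^{-h}\le2^{-w/36}$. So $X^\star$ is feasible, and
\[
F(\A X)-F(\A X^\star)\ge Q^{-8h-18}\|X-X^\star\|_1\ge Q^{-17h}\|X-X^\star\|_1 .
\]
This proves property 1. Since $\varepsilon\le Q^{-18h}$, an $\varepsilon$-optimal $X$ lies within $Q^{-h}$ of $X^\star$. Therefore \eqref{goal} gives $|\hat X_{11}-X^\star_{11}|\le4Q^{-h}<\frac18$.
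\end{proof}

\begin{lemma}\label{l:tables}
Over the random tables, a deterministic algorithm that keeps at most $bq/5$ bits and makes at most $2^h$ probes finds the output label with probability less than $2/3$.
\end{lemma}

\begin{proof}
Say that a probe \emph{hits} a node if it reads that node's table at the true address. Fix a layer $j<h$, a starting time and a memory state. Run the algorithm from there, and stop just before it would hit a $(4q+1)$st distinct node of layer $j$. We bound the probability that this truncated run hits $q$ distinct nodes of layer $j+1$.

Condition on all table entries except the $k$ labels of layer $j$. The true addresses of these labels depend only on earlier layers, so $y_j$ is uniform modulo $p$. The truncated run is a decision tree that reads at most $4q$ coordinates of $y_j$. Given its transcript, at least $4q$ coordinates remain uniform and independent. By the property of $C$, any $q$ coordinates of $Cy_j$ are then jointly uniform modulo $p$. The run reads at most $3\cdot2^h$ table entries. By \eqref{par}, the probability in question is at most
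\[
(3\cdot2^h/p)^q\le2^{-4bq/5}.
\]
There are at most $h2^h\le2^{2b/5}$ choices of layer and time, and at most $2^{bq/5}$ states. So, except with probability $2^{-bq/5}\le2^{-7}$, the actual run has the following property for all $j<h$:
\begin{quote}
Every time interval that hits $q$ distinct nodes of layer $j+1$ also hits more than $4q$ distinct nodes of layer $j$.
\end{quote}
Apply the same argument to the initial state, the layer $j=h$ and the single output node. Except with probability $3\cdot2^h/p\le2^{-7}$, the run does not hit the output node without first hitting more than $4q$ distinct nodes of layer $h$.

Suppose both conclusions hold and the output node is hit. A probe hits at most one node. So an interval that hits $4q$ distinct nodes of a layer splits into four intervals that each hit $q$ distinct nodes of that layer. Descending from layer $h$ to layer $1$, we obtain $4^h$ disjoint nonempty intervals. This is impossible with $2^h$ probes.

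The output node is therefore hit with probability at most $2^{-6}$. If it is not hit, changing its label does not change the run. The success probability is at most $\frac12+2^{-6}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Take the instances of Lemma~\ref{l:embed}. Suppose an algorithm violates property 2. By averaging, some fixed random string makes it succeed with probability at least $2/3$ over the tables. By \eqref{par}, $lw/(6000h^2)\le bq/5$. Replacing queries by probes now contradicts Lemma~\ref{l:tables}.
\end{proof}

\section*{Appendix}

We prove the two lemmas on computation in small space.

\begin{proof}[Proof of Lemma~\ref{l:shallow}]
Represent a rational number by a numerator and a denominator, not necessarily coprime. Iterated addition, iterated multiplication and division with remainder of binary integers can be done in logarithmic space \cite{CDL,HAB}. This covers every operation except the determinant.

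After clearing denominators, consider an integer matrix $M$ of order $N'\le N$. Let $p$ be a prime with $N<p\le\mathrm{poly}(N,w)$. Apply $M$ repeatedly to one basis vector at a time, to accumulate $\tr(M^j)\bmod p$ for $j\le N'$. Newton's identities then give $\det M\bmod p$. This uses $O(N)$ residues.

Add to $\det M$ a power of two that exceeds Hadamard's bound, so that the result is positive. Polynomially many such primes $p_j$ determine it. By the Chinese remainder theorem it equals $\sum_jc_j\prod_{i\ne j}p_i$ modulo $\prod_ip_i$, where each $c_j$ is computed modulo $p_j$. The logarithmic space operations above evaluate this expression.

To compose two stages, recompute a bit of the first stage's output whenever the second stage reads it. The storage bounds add and the running times multiply. The number of stages is bounded, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:rank}]
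Fix $\zeta=2^{-O(w)}$ with $r(n+1)\zeta\le\varepsilon^2$. We subtract rank one matrices from $X$ one at a time. Let $E$ be the residual after $j-1$ steps, so that $\|E\|\ge\sigma_j(X)$, the $j$th singular value of $X$.

By bisection and Sylvester's criterion, find $\lambda$ with $\|E\|^2<\lambda\le\|E\|^2+\zeta$. Let $c_1,\dots,c_n$ be the columns of $Z=(\lambda I-E^TE)^{-1}$. Since $\|Z\|\ge1/\zeta$,
\[
\sum_ic_i^T(\lambda I-E^TE)c_i=\tr Z\le n\zeta\|Z\|^2\le n\zeta\sum_i\|c_i\|^2 .
\]
So some column $c$ has $\|Ec\|^2\ge(\lambda-n\zeta)\|c\|^2$, and we find one by testing each column. Scale it so that its largest absolute entry is $1$, and put $a=Ec/\|c\|^2$. Then
\[
\|E-ac^T\|_F^2\le\|E\|_F^2-\sigma_j(X)^2+n\zeta .
\]
Round $a$ and $c$ to $O(w)$ bits per entry, at an extra cost of at most $\zeta$, and store them. By induction $\|E\|_F\le2$ throughout. After $r$ steps, the squared residual is at most $\|X-[X]_r\|_F^2+\varepsilon^2$. Each test and each update is a shallow computation on the input and the stored factors.
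\end{proof}

\end{document}
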